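\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{Classification of Dimension-free Linear Inequalities for Kullback-Leibler Divergence Between Log-Concave and Gaussian Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Kullback-Leibler (KL) divergence is not a metric, yet on Gaussian distributions it obeys dimension-free substitutes for symmetry and for the triangle inequality. So far such inequalities have been found one at a time. In this paper, we determine all linear inequalities $\sum_{i,j}c_{ij}\KL(P_i\|P_j)\ge0$ satisfied by $k$ densities $e^{-V_j}$ with $0\prec\alpha I\preceq\nabla^2V_j\preceq\beta I$, for every $k$. An inequality holds in all dimensions if and only if it holds in dimension $k-1$, and the valid inequalities are described by an explicit semidefinite program. A second program does the same for Gaussians, and the two answers differ once $k\ge3$. For centered Gaussians no such description exists: there is a fixed $k$ for which validity is undecidable, and the dimension of the smallest counterexample has no computable bound. We close with applications to out-of-distribution detection and safe reinforcement learning.
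\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{any} arguments in information theory and machine learning compare several distributions through the Kullback-Leibler divergence
\[
\KL(P\|Q)=\int p(x)\log\frac{p(x)}{q(x)}\,dx .
\]
Typically some divergences are known and others must be bounded. For a metric, symmetry and the triangle inequality would do this. KL divergence has neither, so the available rules depend on the class of distributions.

The best understood class is the Gaussian one. For $\N_i=\N(\mu_i,\Sigma_i)$ on $\R^n$,
\begin{equation}\label{eq:gauss}
2\KL(\N_1\|\N_2)=\sum_{\lambda}\varphi(\lambda)+(\mu_1-\mu_2)^\top\Sigma_2^{-1}(\mu_1-\mu_2),\qquad \varphi(\lambda)=\lambda-1-\log\lambda,
\end{equation}
where $\lambda$ runs over the eigenvalues of $\Sigma_2^{-1}\Sigma_1$. Zhang \textit{et al.}~\cite{zhang23} proved an approximate symmetry and a relaxed triangle inequality that do not involve $n$. Xiao \textit{et al.}~\cite{xiao} found the sharp form of the latter: if $\KL(\N_1\|\N_2)=\Delta_1$ and $\KL(\N_2\|\N_3)=\Delta_2$, then
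\begin{equation}\label{eq:xiao}
2\KL(\N_1\|\N_3)\le\varphi\bigl(w_2(2\Delta_1)\,w_2(2\Delta_2)\bigr),
\end{equation}
where $w_2$ is the inverse of $\varphi$ on $[1,\infty)$. Equality already occurs for centered Gaussians on the line.

These results treat two or three Gaussians. Applications involve longer chains, other patterns of known divergences, and non-Gaussian distributions, and each variant has needed its own proof. We therefore consider the general inequality
\begin{equation}\tag{$L$}\label{eq:L}
\sum_{i,j=1}^k c_{ij}\,\KL(P_i\|P_j)\ge0 .
\end{equation}
Some bound on curvature is needed for this to have content. Take centered Gaussians on $\R$ with variance $s$ for $P_i$, variance $1/s$ for $P_j$, and variance $1$ for the rest. As $s\to\infty$, $\KL(P_i\|P_j)\sim s^2/2$ while all other divergences are $O(s)$, which forces $c_{ij}\ge0$. So we fix $0<\alpha<\beta$, put $\kappa=\beta/\alpha$, and study three classes
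\[
\cG_0\subset\cG\subset\cL .
\]
Here $\cL$ consists of the densities $e^{-V}$ with $V$ $\alpha$-strongly convex and $\beta$-smooth, $\cG$ of the Gaussians in $\cL$, and $\cG_0$ of the centered Gaussians in $\cL$. Our research question is: \textit{which inequalities \eqref{eq:L} hold on these classes in every dimension?}

We answer it for $\cL$ and $\cG$ by showing that their divergence matrices are tables of values of smooth strongly convex functions. For $\cG_0$ we show that no algorithm can answer it. There are four contributions.
\begin{enumerate}
\item For a wide family of curvature constraints, \eqref{eq:L} holds in every dimension if and only if it holds in dimension $k-1$, if and only if it holds at zero temperature (Theorem~\ref{thm:main}).
\item For $\cL$ and $\cG$ we obtain all valid inequalities from explicit semidefinite programs of size polynomial in $k$ (Theorem~\ref{thm:sdp}).
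\item For $\cG_0$ there is a fixed $k$ for which validity is undecidable (Theorem~\ref{thm:undec}).
\item We derive sharp closed-form inequalities on $\cL$, including a polygon inequality of arbitrary length (Corollary~\ref{cor:sharp}), and give two applications.
\end{enumerate}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:not} fixes notation. Section~\ref{sec:main} states the results and outlines their proofs. Comparisons and applications are in Section~\ref{sec:disc}, and Section~\ref{sec:concl} concludes. Full proofs are in the appendices.

\section{Related Work}\label{sec:related}
The closest results are those of \cite{zhang23,xiao}. Pan \textit{et al.}~\cite{pan} allow one of three distributions to be non-Gaussian, with a bound that depends on the dimension. For Gaussian location mixtures, KL divergence is compared with Hellinger distance by Jia, Polyanskiy and Wu~\cite{jpw}, and without dimension dependence by Lee and Ma~\cite{leema}. Complete descriptions are known in two other settings. Harremo\"es and Vajda~\cite{hv} find the joint range of two $f$-divergences of one arbitrary pair of distributions. Schoenberg's theorem~\cite{schoenberg} on squared Euclidean distances describes the divergence matrices of Gaussians with a common covariance.

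Our classification joins two existing tools. The first is the stochastic control representation of entropy, due to F\"ollmer, Bou\'e and Dupuis, Borell, and Lehec \cite{follmer,bd,borell,lehec}. Convexity in the control variable has been exploited before, for example in \cite{borell,chen}. Alberts, Xu and Ye~\cite{axy} define metrics by driving several distributions with one Brownian motion. The second tool is the interpolation theorem of Taylor, Hendrickx and Glineur~\cite{thg}, which makes the performance estimation method of Drori and Teboulle~\cite{dt} exact. The step we add is that the control functional inherits the upper and lower curvature bounds of the potential together and without loss, so that Laplace's method provides a converse.

Undecidability is known for linear inequalities in graph densities~\cite{hn}, and for conditional~\cite{li} and unconditional~\cite{uncond} inequalities between joint entropies. We do not use these results. Our reduction starts from $\mathrm{MIP}^*=\mathrm{RE}$~\cite{mip}, whose consequences for traces of matrices were drawn by Goldbring and Hart~\cite{gh}. Fu, Miller and Slofstra~\cite{fms} proved undecidability at fixed size for a different problem, membership in sets of quantum correlations. We borrow the idea of storing the input in the digits of a coefficient from \cite{cpw}. Encoding unitary matrices by block projections is a standard device~\cite{os}. To our knowledge, the inequalities \eqref{eq:L} have not previously been classified, or shown undecidable, for any of the three classes.

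\section{Notations}\label{sec:not}
Let $k\ge2$. Throughout, $K\subset\R^k$ is a compact convex set containing a constant vector $(c,\dots,c)$ with $c>0$.

\begin{definition}
Continuous functions $F_1,\dots,F_k$ on a Hilbert space have \emph{curvature in $K$} if
\[
\bigl(F_j(x+h)+F_j(x-h)-2F_j(x)\bigr)_{j=1}^k\in|h|^2K\qquad\text{for all }x,h .
\]
\end{definition}
For $C^2$ functions this says that $(v^\top\nabla^2F_j(x)v)_j\in K$ for all $x$ and all unit vectors $v$. In general each $F_j$ is both semiconvex and semiconcave, so it has a Lipschitz gradient. The condition passes to affine subspaces.

\begin{definition}
$\cP(K)$ is the set of tuples $(P_1,\dots,P_k)$ of distributions on a common $\R^n$, $n\ge1$, that have everywhere finite Laplace transforms and densities $e^{-V_j}$, where $V_1,\dots,V_k$ have curvature in $K$. The \emph{divergence matrix} of the tuple is $(\KL(P_i\|P_j))_{i,j}$.
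\end{definition}
The cube $K=[\alpha,\beta]^k$ gives the tuples from $\cL$. Its diagonal gives tuples from $\cL$ that lie in one natural exponential family. Other choices of $K$ bound the Hessians of the log-likelihood ratios, or allow potentials that are not convex.

\begin{definition}
The \emph{zero-temperature cone} $\cZ(K)$ is the set of matrices $(F_j(x_i))_{i,j}$, where $x_1,\dots,x_k\in\R^{k-1}$, the functions $F_j:\R^{k-1}\to[0,\infty)$ have curvature in $K$, and $F_j(x_j)=0$. Requiring each $F_j$ to be a polynomial of degree at most two defines $\cZ_2(K)$.
\end{definition}
Both sets are convex cones. To multiply by $\lambda>0$, use $\lambda F_j(x/\sqrt\lambda)$. To add, use $F_j(x)+F_j'(x')$ and restrict to a $(k-1)$-dimensional affine subspace through the $k$ points. Table~\ref{tab:not} lists further symbols.

\begin{table}[!t]
\caption{Notations}\label{tab:not}
\centering
\begin{tabular}{ll}
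\hline
Notation & Description\\
\hline
$\gamma$ & the standard Gaussian distribution on $\R^n$\\
admissible $M$ & $\KL(M\|\gamma)<\infty$ and $\int e^{\langle x,y\rangle}dM(y)<\infty$ for all $x$\\
$\rho$ & $\varphi(\kappa)/\varphi(1/\kappa)$, which lies in $(1,\kappa)$ by Lemma~\ref{lem:rigid}\\
$\tau(A)$ & the normalized trace $\Tr(A)/n$ of an $n\times n$ matrix\\
$\|A\|_F$, $\|A\|_\tau$ & $\Tr(A^\top A)^{1/2}$ and $\tau(A^\top A)^{1/2}$\\
projection & a real symmetric idempotent matrix\\
contraction & a real square matrix of operator norm at most $1$\\
\hline
\end{tabular}
\end{table}

\section{Dimension-free Inequalities}\label{sec:main}

\subsection{Core Lemma~\ref{lem:core}}
The classification rests on an exact representation of KL divergence.

\begin{lemma}\label{lem:core}
Let $(P_1,\dots,P_k)\in\cP(K)$ be a tuple on $\R^n$. There are an infinite-dimensional Hilbert space $\cH$, functions $F_1,\dots,F_k:\cH\to[0,\infty)$ with curvature in $K$, and a point $u_M\in\cH$ for each admissible $M$ on $\R^n$, such that
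\[
F_j(u_M)=\KL(M\|P_j),\qquad j=1,\dots,k .
\]
Every $P_j$ is admissible. If $P_j$ is Gaussian, then $F_j$ is a polynomial of degree at most two.
\end{lemma}
The proof, in Appendix~\ref{app:core}, has three steps.
\begin{enumerate}
\item \textbf{Choosing the Points.} $\cH$ is the space of drifts of one Brownian motion, and $u_M$ is the cheapest drift that steers it to $M$.
\item \textbf{Choosing the Functions.} $F_j$ is the Bou\'e--Dupuis control cost associated with $P_j$.
\item \textbf{Checking Curvature.} Each normalized second difference of $(F_j)_j$ is a convex combination of a point of $K$ and the constant vector.
\end{enumerate}

\subsection{Core Classification}
\begin{theorem}\label{thm:main}
The divergence matrix of every tuple in $\cP(K)$ belongs to $\cZ(K)$. Conversely, every matrix in $\cZ(K)$ is a limit of positive multiples of divergence matrices of tuples in $\cP(K)$ on $\R^{k-1}$. Hence, for real coefficients $c_{ij}$, the following are equivalent.
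\begin{enumerate}
\item Inequality \eqref{eq:L} holds on $\cP(K)$ in every dimension.
\item Inequality \eqref{eq:L} holds on $\cP(K)$ in dimension $k-1$.
\item $\sum_{i,j}c_{ij}D_{ij}\ge0$ for every $D\in\cZ(K)$.
\end{enumerate}
All of this remains true for the Gaussian tuples in $\cP(K)$, with $\cZ_2(K)$ in place of $\cZ(K)$.
\end{theorem}

\begin{remark}
The constant vector in $K$ cannot be dispensed with. For $K=\{(\alpha,\beta)\}$, every zero-temperature matrix has $D_{12}=\kappa D_{21}$. The pair $\N(0,1/\alpha)$, $\N(0,1/\beta)$ has the smaller ratio $\rho$.
\end{remark}

When each distribution has its own interval of curvatures, both cones can be written down.

\begin{theorem}\label{thm:sdp}
Let $K=\prod_j[\alpha_j,\beta_j]$, where $0<\alpha_j<\beta_j$ and the intervals have a common point. Let $D$ be a real $k\times k$ matrix with zero diagonal.
\begin{enumerate}
\item $D\in\cZ(K)$ if and only if there are vectors $x_i,g_{ij}\in\R^{k+k^2}$ with $g_{jj}=0$ such that, for all $i,l,j$,
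\begin{equation}\label{eq:sdp1}
D_{ij}-D_{lj}-\langle g_{lj},x_i-x_l\rangle\ge\frac{\alpha_j}{2}|x_i-x_l|^2+\frac{|g_{ij}-g_{lj}-\alpha_j(x_i-x_l)|^2}{2(\beta_j-\alpha_j)} .
\end{equation}
\item $D\in\cZ_2(K)$ if and only if there are symmetric $k\times k$ matrices $G\succeq0$ and $G_1,\dots,G_k$ such that, for all $i,j$,
\begin{equation}\label{eq:sdp2}
\alpha_jG\preceq G_j\preceq\beta_jG,\qquad D_{ij}=\tfrac12(e_i-e_j)^\top G_j(e_i-e_j),
\end{equation}
where $e_1,\dots,e_k$ is the standard basis.
\end{enumerate}
In particular, for rational $\alpha,\beta,c_{ij}$, it is decidable whether \eqref{eq:L} holds in every dimension on $\cL$, and likewise on $\cG$.
\end{theorem}
Both theorems are proved in Appendix~\ref{app:main}. Condition \eqref{eq:sdp1} is linear in $D$ and in the Gram matrix of the vectors. Thus the best dimension-free constant in a bound of one sum of divergences by another is the value of a semidefinite program.

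\subsection{Centered Gaussians}
The reduction to dimension $k-1$ turns differences of covariance into differences of mean, so it does not stay inside $\cG_0$. The next theorem shows that nothing effective can replace it.

\begin{theorem}\label{thm:undec}
There is an absolute constant $k_0$ such that the following hold for every rational $\kappa>1$.
\begin{enumerate}
\item No algorithm decides, given an integer $k_0\times k_0$ matrix $(c_{ij})$, whether \eqref{eq:L} holds on $\cG_0$ in every dimension. This problem is many-one equivalent to the complement of the halting problem.
\item No computable function of $(c_{ij})$ bounds the least dimension in which an invalid inequality fails.
\end{enumerate}
\end{theorem}
The proof, in Appendices~\ref{app:proj} and~\ref{app:undec}, has four steps.
\begin{enumerate}
\item \textbf{From Machines to Polynomials.} By $\mathrm{MIP}^*=\mathrm{RE}$, a Turing machine halts exactly when a certain matrix polynomial can have negative trace.
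\item \textbf{Fixing the Size.} We write this polynomial into the digits of a rational number. Sixteen matrix variables then suffice to read the digits and evaluate it.
\item \textbf{Lowering the Degree.} Products of orthogonal matrices are expressed by linear relations between projections. This leaves a quadratic form in a fixed number of projections.
\item \textbf{Passing to Gaussians.} On $\cG_0$ we have $\KL(\N_1\|\N_0)\le\rho\KL(\N_0\|\N_1)$, and near equality forces $\Sigma_1-\Sigma_0$ to be close to a multiple of a projection. Penalizing the slack in this inequality reproduces the quadratic form.
\end{enumerate}

\subsection{Examples}
Several extremal problems have closed-form answers. The next two corollaries are proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:sharp}
Let $m\ge2$, let $P_1,\dots,P_m\in\cL$ have densities $p_j$ on $\R^n$, and let $P_0$ be any distribution on $\R^n$. Then
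\begin{align}
\KL(P_1\|P_2)&\le\kappa\KL(P_2\|P_1),\label{eq:sym}\\
\KL(P_1\|P_2)&\le-2(1+\kappa)\log\textstyle\int\sqrt{p_1p_2}\,dx,\label{eq:hell}\\
\sqrt{\KL(P_0\|P_m)}&\le\sqrt\kappa\sum_{i=1}^{m-1}\sqrt{\KL(P_{i-1}\|P_i)}+\sqrt{\KL(P_{m-1}\|P_m)}.\label{eq:poly}
\end{align}
In each inequality the ratio of the two sides tends to $1$ along a sequence of one-dimensional Gaussian tuples.
\end{corollary}

Gaussians are not always extremal, however.

\begin{corollary}\label{cor:sep}
Write $D_{ij}=\KL(P_i\|P_j)$ and let $0<s<(\kappa-1)/4$. The inequality
\begin{equation}\label{eq:sep}
D_{31}\le4(1+s)D_{21}+(1+s^{-1})\bigl(2\kappa(D_{12}+D_{32})-D_{13}\bigr)
\end{equation}
holds on $\cG$ in every dimension, but not on $\cL$.
\end{corollary}

\section{Discussions and Applications}\label{sec:disc}
\subsection{Comparison with Existing Results}
The results of \cite{zhang23,xiao,pan} are individual inequalities with Gaussian reference distributions. Theorems~\ref{thm:main} and~\ref{thm:sdp} cover non-Gaussian references, any number of distributions and any pattern of divergences, and they show that no linear inequality has been missed. Since they identify the closed cone spanned by the divergence matrices, they also settle every continuous homogeneous inequality, such as \eqref{eq:poly}.

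They do not imply \eqref{eq:xiao}, which is not homogeneous and assumes no curvature bound. For three Gaussians with small divergences, \eqref{eq:xiao} is better than \eqref{eq:poly}. Its extremizers are centered and essentially one-dimensional, and one might expect similar behavior from larger configurations of centered Gaussians. Theorem~\ref{thm:undec} rules this out for linear inequalities.

\subsection{Applications}
\subsubsection{Out-of-distribution Detection}
In the analysis of flow-based models in \cite{ood}, the prior is $\gamma$, and the latent laws of in-distribution and out-of-distribution data are $P$ and $Q$. Training makes $\KL(P\|\gamma)$ small, $\KL(Q\|P)$ is large, and one wants to conclude that $\KL(Q\|\gamma)$ is large. Suppose only that $P\in\cL$ with $\alpha\le1\le\beta$. Applying \eqref{eq:poly} to $(Q,\gamma,P)$ and then \eqref{eq:sym} gives
\[
\sqrt{\KL(Q\|\gamma)}\ge\kappa^{-1/2}\sqrt{\KL(Q\|P)}-\sqrt{\KL(P\|\gamma)} .
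\]
Compared with \cite{pan}, this pays a factor depending on $\kappa$. In return $P$ need not be Gaussian, and neither the dimension nor the moments of $Q$ appear.

\subsubsection{Safe Reinforcement Learning}
Liu \textit{et al.}~\cite{liu} use a relaxed triangle inequality to carry a guarantee across policy updates. Let $P_0,\dots,P_m$ be the successive action distributions at one state, with $\KL(P_{i-1}\|P_i)\le\epsilon$. For Gaussians, iterating \eqref{eq:xiao} gives $2\KL(P_0\|P_m)\le\varphi(w_2(2\epsilon)^m)$, which is exponential in $m$. If the policies stay in $\cL$, Gaussian or not, then \eqref{eq:poly} gives the quadratic bound
\[
\KL(P_0\|P_m)\le\bigl(1+(m-1)\sqrt\kappa\bigr)^2\epsilon .
\]

\section{Conclusion}\label{sec:concl}
Under two-sided curvature bounds, the dimension-free linear inequalities for KL divergence are exactly those that hold at zero temperature. For log-concave and for Gaussian distributions they are described by semidefinite programs, and dimension $k-1$ suffices to test them. For centered Gaussians they form an undecidable set, even for a fixed number of distributions. Our $k_0$ is very large, and we do not know its least value. We have also not determined the exact set of divergence matrices, as opposed to the closed cone it spans.

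\appendices
\section{Proof of Lemma~\ref{lem:core}}\label{app:core}
Let $B$ be a standard Brownian motion in $\R^n$ with its completed filtration. Let $\cH$ be the Hilbert space of progressively measurable $\R^n$-valued processes with $\|u\|^2=\E\int_0^1|u_t|^2dt<\infty$. Put $X_u=B_1+\int_0^1u_t\,dt$, and let $M_u$ be the law of $X_u$.

\begin{proposition}[F\"ollmer; Lehec]\label{prop:follmer}
For every $u\in\cH$, $\KL(M_u\|\gamma)\le\frac12\|u\|^2$. For every admissible $M$ there is $u_M\in\cH$ with $M_{u_M}=M$ and $\KL(M\|\gamma)=\frac12\|u_M\|^2$.
\end{proposition}
\begin{IEEEproof}
The first claim is \cite[Proposition 1]{lehec} followed by data processing. For the second, let $f=dM/d\gamma$ and consider the path measure with density $f(w_1)$ with respect to Wiener measure. By \cite[Theorems 2 and 4]{lehec}, a drift as claimed exists provided that the stochastic differential equation given by the F\"ollmer drift of this measure has pathwise uniqueness.

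At time $t<1$ the density process is $h(t,w_t)$, where
\[
h(t,x)=\E f(x+B_{1-t})=(1-t)^{-n/2}\int\exp\Bigl(\frac{|y|^2}{2}-\frac{|y-x|^2}{2(1-t)}\Bigr)dM(y).
\]
The coefficient of $|y|^2$ in the exponent is nonpositive and $M$ has a finite Laplace transform. Hence $h$ is positive and smooth on $[0,1)\times\R^n$. By It\^o's formula, the F\"ollmer drift is $\nabla\log h(t,w_t)$ for $t<1$, and it vanishes for $t>1$. It is locally Lipschitz in space, uniformly on compact subsets of $[0,1)$. This gives pathwise uniqueness on $[0,1)$, and then for all times by continuity.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:core}]
A dilation of $\R^n$ preserves divergences and multiplies $K$ by a constant, which can be undone by rescaling the norm of $\cH$. So we assume $(1,\dots,1)\in K$. Each $V_j$ has a Lipschitz gradient, so $|V_j(x)|\le C(1+|x|^2)$ and $P_j$ is admissible. Put
\[
W_j(x)=\log\frac{d\gamma}{dP_j}(x)=V_j(x)-\frac{|x|^2}{2}-\frac n2\log2\pi,\qquad F_j(u)=\frac12\|u\|^2+\E W_j(X_u).
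\]
The map $u\mapsto X_u$ is affine and continuous into $L^2$. Hence $F_j$ is finite and continuous, and it has degree at most two when $V_j$ does. By Proposition~\ref{prop:follmer},
\[
F_j(u)\ge\KL(M_u\|\gamma)+\int W_j\,dM_u=\KL(M_u\|P_j)\ge0,
\]
and the first inequality is an equality at $u=u_M$.

Let $u,h\in\cH$ and $w=\int_0^1h_t\,dt$. Then
\[
F_j(u+h)+F_j(u-h)-2F_j(u)=\E\bigl[V_j(X_u+w)+V_j(X_u-w)-2V_j(X_u)\bigr]+\bigl(\|h\|^2-\E|w|^2\bigr).
\]
As a vector indexed by $j$, the bracket lies in $|w|^2K$. Since $K$ is closed and convex, its expectation lies in $(\E|w|^2)K$. The last term does not depend on $j$ and is nonnegative by the Cauchy--Schwarz inequality, so it gives a vector in $(\|h\|^2-\E|w|^2)K$. By convexity the sum lies in $\|h\|^2K$.
\end{IEEEproof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:sdp}}\label{app:main}
\subsection{Proof of Theorem~\ref{thm:main}}
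\begin{IEEEproof}
Given a tuple in $\cP(K)$, apply Lemma~\ref{lem:core} and put $x_i=u_{P_i}$. Restrict the $F_j$ to a $(k-1)$-dimensional affine subspace containing these points. Then $F_j(x_i)=\KL(P_i\|P_j)$, and in particular $F_j(x_j)=0$. So the divergence matrix lies in $\cZ(K)$, and in $\cZ_2(K)$ if the tuple is Gaussian.

Conversely, let $D=(F_j(x_i))\in\cZ(K)$. For $0<\varepsilon<1$ set
\[
F_j^\varepsilon(x)=(1-\varepsilon)F_j(x)+\tfrac{\varepsilon c}{2}|x-x_j|^2 .
\]
These functions have curvature in $K$ by convexity. Let $b$ be the largest coordinate of any point of $K$. Nonnegativity and the second difference at $x_j$ give
\begin{equation}\label{eq:sandwich}
\tfrac{\varepsilon c}{2}|x-x_j|^2\le F_j^\varepsilon(x)\le b|x-x_j|^2 .
\end{equation}
For $\lambda\ge1$, let $P_j^\lambda$ have density $Z_j^{-1}\exp(-\lambda F_j^\varepsilon(x/\sqrt\lambda))$ on $\R^{k-1}$. This tuple lies in $\cP(K)$, and it is Gaussian if the $F_j$ have degree at most two.

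By \eqref{eq:sandwich}, $Z_j$ lies between two positive constants independent of $\lambda$. Moreover, $P_i^\lambda$ is the law of $\sqrt\lambda\,x_i+Y$, where the density of $Y$ is at most $Ce^{-\varepsilon c|y|^2/2}$ with $C$ independent of $\lambda$. Dominated convergence gives, as $\lambda\to\infty$,
\[
\frac1\lambda\KL(P_i^\lambda\|P_j^\lambda)=\E\,(F_j^\varepsilon-F_i^\varepsilon)\Bigl(x_i+\frac{Y}{\sqrt\lambda}\Bigr)+\frac1\lambda\log\frac{Z_j}{Z_i}\longrightarrow F_j^\varepsilon(x_i).
\]
Letting $\varepsilon\to0$ proves the converse. The first assertion gives 3)$\Rightarrow$1), the converse gives 2)$\Rightarrow$3), and 1)$\Rightarrow$2) is trivial.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:sdp}}
\begin{IEEEproof}
1) The interpolation theorem \cite[Theorem 4]{thg} states the following. Given finitely many triples $(x_i,g_i,f_i)\in\R^d\times\R^d\times\R$, there is an $\alpha$-strongly convex, $\beta$-smooth function $F$ on $\R^d$ with $F(x_i)=f_i$ and $\nabla F(x_i)=g_i$ if and only if, for all $i,l$,
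\[
f_i-f_l-\langle g_l,x_i-x_l\rangle\ge\frac\alpha2|x_i-x_l|^2+\frac{|g_i-g_l-\alpha(x_i-x_l)|^2}{2(\beta-\alpha)} .
\]
If $D\in\cZ(K)$, then \eqref{eq:sdp1} follows with $g_{ij}=\nabla F_j(x_i)$. Conversely, \eqref{eq:sdp1} provides for each $j$ a function $F_j$ with curvature in $[\alpha_j,\beta_j]$ and $F_j(x_i)=D_{ij}$. It is convex and its value and gradient vanish at $x_j$, so it is nonnegative. Restrict to a $(k-1)$-dimensional affine subspace through the $x_i$.

2) If $D\in\cZ_2(K)$, then $F_j(x)=\frac12(x-x_j)^\top A_j(x-x_j)$ with $\alpha_jI\preceq A_j\preceq\beta_jI$. Let $X$ have columns $x_i$ and take $G=X^\top X$, $G_j=X^\top A_jX$. Conversely, \eqref{eq:sdp2} forces $G_j$ to vanish on $\ker G$. Put $x_i=G^{1/2}e_i$. Let $A_j$ equal $G^{-1/2}G_jG^{-1/2}$ on the range of $G$ and $\alpha_jI$ on $\ker G$. Then $\alpha_jI\preceq A_j\preceq\beta_jI$, and the associated quadratic functions satisfy $F_j(x_i)=D_{ij}$. Restrict as before.

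By Theorem~\ref{thm:main}, the validity of \eqref{eq:L} on $\cL$ or $\cG$ is therefore a first-order sentence about the real field. Such sentences are decidable~\cite{tarski}.
\end{IEEEproof}

\section{Lemma~\ref{lem:proj} and Its Proof}\label{app:proj}
For a symmetric $m\times m$ matrix $q$ and projections $\Pi=(\Pi_1,\dots,\Pi_m)$ of a common size, write
\[
q(\Pi)=\sum_{v,w}q_{vw}\Tr(\Pi_v\Pi_w),\qquad t(\Pi)=\sum_v\Tr\Pi_v .
\]

\begin{lemma}\label{lem:proj}
There are an absolute constant $m$ and an algorithm that maps each Turing machine to a rational symmetric $m\times m$ matrix $q$ with the following property. If the machine halts, then $q(\Pi)\le-t(\Pi)<0$ for some $\Pi$. Otherwise $q(\Pi)\ge t(\Pi)$ for all $\Pi$.
\end{lemma}

We use $\mathrm{MIP}^*=\mathrm{RE}$~\cite{mip} in its synchronous form; see \cite[Theorem 3.4]{gh} and \cite[Theorem 3.6]{kps}.

\begin{proposition}\label{prop:mip}
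An algorithm maps each Turing machine to finite sets of questions and answers, a rational distribution $\nu$ on pairs of questions, and a predicate $\chi(i,j,a,b)\in\{0,1\}$, with the following property. Let $\omega$ be the supremum of
\[
\sum_{i,j,a,b}\nu(i,j)\,\chi(i,j,a,b)\,\tau(\Pi_{ia}\Pi_{jb})
\]
over projections of any common size with $\sum_a\Pi_{ia}=I$ for each question $i$. Then $\omega=1$ if the machine halts, and $\omega\le1/2$ otherwise.
\end{proposition}
The cited statement uses complex matrices. Replacing each complex entry by a real $2\times2$ block shows that real ones give the same $\omega$.

\emph{Conventions.} A polynomial has rational coefficients and is in noncommuting variables and their transposes. For a finite list of relations $f=f'$, the \emph{penalty} is the polynomial $\Omega=\sum(f-f')^\top(f-f')$. At a tuple of contractions we put $\eta=\tau(\Omega)^{1/2}$ and write $A\approx A'$ if $\|A-A'\|_\tau\le C\eta$. In this appendix, $C\ge1$ denotes an integer that can be computed from the machine and does not depend on the matrices or their size.

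The relation $\approx$ is transitive. It is preserved by sums, transposes and multiplication by contractions, with explicit changes of $C$. Each derivation below is a computable finite sequence of such steps, so its constant is computable. Also, $A\approx A'$ implies $|\tau(A)-\tau(A')|\le C\eta$.

If a contraction satisfies $A\approx A^\top\approx A^2$, its \emph{rounding} is the spectral projection of $(A+A^\top)/2$ for $[1/2,\infty)$. The rounding is $\approx A$, because $|\lambda-\mathbf 1_{\lambda\ge1/2}|\le2|\lambda-\lambda^2|$ for real $\lambda$.

\subsection{Lemma~\ref{lem:p0} and Its Proof}
\begin{lemma}\label{lem:p0}
From a Turing machine one can compute a polynomial $p_0$ with integer coefficients such that $\tau(p_0)\le-1$ at some tuple of contractions if the machine halts, and $\tau(p_0)\ge0$ at every such tuple otherwise.
\end{lemma}
\begin{IEEEproof}
Take variables $X_{ia}$ with relations $X_{ia}=X_{ia}^\top=X_{ia}^2$, $X_{ia}X_{ib}=0$ for $a\ne b$, and $\sum_aX_{ia}=I$. Let $p_{\rm win}=\sum\nu(i,j)\chi(i,j,a,b)X_{ia}X_{jb}$.

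Fix contractions and a question $i$, and order the answers. Suppose that mutually orthogonal projections $\Pi_{ib}\approx X_{ib}$ have been built for $b<a$, and put $W=I-\sum_{b<a}\Pi_{ib}$. Then $WX_{ia}W\approx X_{ia}$. Let $\Pi_{ia}$ be the rounding of $WX_{ia}W$, whose range lies in that of $W$. For the last answer take $\Pi_{ia}=W$ instead. This gives $\Pi_{ia}\approx X_{ia}$ for all $a$, and $\sum_a\Pi_{ia}=I$.

If the machine does not halt, it follows that $\tau(p_{\rm win})\le\frac12+C\eta$. The polynomial $\frac34-p_{\rm win}+C^2\Omega$ then has normalized trace at least $(\frac12-C\eta)^2\ge0$. If the machine halts, its normalized trace is at most $-\frac18$ at some tuple with $\eta=0$. Multiply it by $8$ and by a common denominator.
\end{IEEEproof}

\subsection{Lemma~\ref{lem:fixed} and Its Proof}
\begin{lemma}\label{lem:fixed}
From a Turing machine one can compute a polynomial $p$ in $16$ variables, of degree at most $8$, such that $\tau(p)\le-1$ at some tuple of contractions if the machine halts, and $\tau(p)\ge1$ at every such tuple otherwise.
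\end{lemma}
\begin{IEEEproof}
\emph{Encoding.} Write $p_0=c_0+p'(X_0,\dots,X_{N-1})$, where $p'$ has no constant term. In three variables $E,T,X$ put
\[
\hat X_v=ET^vX(T^\top)^vE,\qquad p_1=c_0E+p'(\hat X_0,\dots,\hat X_{N-1}).
\]
Then $p_1=w_1+\dots+w_s$ for some $s\ge1$ and some words $w_i$ in the seven letters $\Lambda=\{-I,E,E^\top,T,T^\top,X,X^\top\}$. Add two letters $\sharp,\dagger$ and form the string
\[
\sigma_1\cdots\sigma_\ell=\sharp\,w_1\,\sharp\,w_2\cdots\sharp\,w_s\,\sharp,\qquad\sigma_{\ell+1}=\dagger .
\]
Give the nine letters distinct digits $d_a\in\{0,3,\dots,24\}$, with $d_\dagger=0$. Define $r_{\ell+1}=r_\ell=0$ and $r_j=(d_{\sigma_{j+1}}+r_{j+1})/25$, so that $0\le r_j\le1$. Define polynomials by $y_\ell=z_\ell=0$ and, for $0\le j<\ell$,
\[
(y_j,z_j)=\begin{cases}(a\,y_{j+1},\ z_{j+1})&\text{if }\sigma_{j+1}=a\in\Lambda,\\ (I,\ z_{j+1}+y_{j+1}/s)&\text{if }\sigma_{j+1}=\sharp.\end{cases}
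\]
Then $z_0=p_1/s$. All $y_j,z_j$ are contractions when $E,T,X$ are.

Add variables $S,R,Y,Z$ and one variable $U_a$ for each letter, making $16$ in all. Impose the relations
\begin{gather*}
E=E^\top=E^2,\qquad S=S^\top=S^2,\qquad SR=r_0S,\qquad \sum_aU_aU_a^\top=I,\\
(25R-d_bI)U_b=U_bR,\qquad aS=Sa,\qquad aU_b=U_ba\qquad(a\in\Lambda,\ b\text{ any letter}),\\
Y=\sum_{a\in\Lambda}aU_aYU_a^\top+U_\sharp U_\sharp^\top,\qquad Z=\sum_{a\ne\dagger}U_aZU_a^\top+\frac1sU_\sharp YU_\sharp^\top .
\end{gather*}
Their degree is at most $4$, so their penalty $\Omega$ has degree at most $8$. Put $\delta=1/(2Ns(\ell+1))$.

\emph{The machine halts.} Take contractions $X_v$ on $\R^n$ with $\tau(p_0)\le-1$. On $\R^N\otimes\R^n$ let $E=e_0e_0^\top\otimes I$, let $X=\sum_ve_ve_v^\top\otimes X_v$, and let $T^\top$ be the cyclic shift $e_v\mapsto e_{v+1}$. Then $\hat X_v=e_0e_0^\top\otimes X_v$, so $\tau(p_1)\le-1/N$.

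Tensor with $\R^{\ell+1}$, with basis $f_0,\dots,f_\ell$. On this factor take
\[
S=f_0f_0^\top,\quad R=\sum_jr_jf_jf_j^\top,\quad U_\dagger=f_\ell f_\ell^\top,\quad U_a=\sum_{j:\,\sigma_{j+1}=a}f_jf_{j+1}^\top\quad(a\ne\dagger).
\]
Let $Y=\sum_jf_jf_j^\top\otimes y_j$ and $Z=\sum_jf_jf_j^\top\otimes z_j$. These are contractions and every relation holds exactly. Moreover $\tau(SZS)=\tau(p_1)/(s(\ell+1))\le-2\delta$.

\emph{The machine does not halt.} Take arbitrary contractions and put $S_j=SU_{\sigma_1}\cdots U_{\sigma_j}$. We claim that, for $0\le j\le\ell$,
\begin{equation}\label{eq:read}
S_jR\approx r_jS_j,\qquad S_jU_a\approx0\quad\text{for }a\ne\sigma_{j+1}.
\end{equation}
The first statement is a relation when $j=0$. If it holds for $j$, then
\[
S_jU_aR\approx S_j(25R-d_aI)U_a\approx\lambda S_jU_a,\qquad\lambda=d_{\sigma_{j+1}}-d_a+r_{j+1}.
\]
For $a=\sigma_{j+1}$ this is the first statement for $j+1$. For any other $a$ we have $|\lambda|\ge2$. Then $(R-\lambda I)^{-1}$ is a contraction, and so $S_jU_a\approx0$. This proves \eqref{eq:read}.

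From $\sum_aU_aU_a^\top\approx I$ and \eqref{eq:read} we get $S_jS_j^\top\approx S_{j+1}S_{j+1}^\top$, hence $S_jS_j^\top\approx S$ for all $j$. Multiply the relations for $Y$ and $Z$ by $S_j$ on the left and $S_j^\top$ on the right. Using $S_ja\approx aS_j$ for $a\in\Lambda$ and \eqref{eq:read}, only the terms with the letter $\sigma_{j+1}$ remain. Downward induction from $j=\ell$ gives
\[
S_jYS_j^\top\approx y_jS,\qquad S_jZS_j^\top\approx z_jS .
\]
In particular $SZS\approx p_1S/s$.

We have $ES\approx(ES)^\top\approx(ES)^2$, so the rounding $\Pi$ of $ES$ satisfies $\Pi\approx ES$. Then $\hat X_vS\approx S\hat X_v\approx\Pi\hat X_v\Pi$, and therefore
\[
p_1S\approx c_0\Pi+p'(\Pi\hat X_0\Pi,\dots,\Pi\hat X_{N-1}\Pi).
\]
The right side is $p_0$ evaluated at contractions on the range of $\Pi$, extended by zero. Its trace is nonnegative by Lemma~\ref{lem:p0}. Hence $\tau(SZS)\ge-C\eta$.

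With this $C$, set
\[
p=\frac2\delta\Bigl(\delta I+SZS+\frac{C^2}{2\delta}\,\Omega\Bigr).
\]
In the halting case $\tau(p)\le-2$ at the tuple constructed above. Otherwise $\tau(p)\ge1$, since $-C\eta+C^2\eta^2/(2\delta)\ge-\delta/2$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:proj}}
\begin{IEEEproof}
Replace each variable of $p$ by the average of two new variables. The bound $\tau(p)\ge1$ on contractions is preserved. In the halting case the $32$ new variables can be taken orthogonal. Indeed, a contraction $X$ has singular values $\cos\theta_i$, and $(\cos\theta_i)I_2$ is the average of the rotations by $\pm\theta_i$. So $X\otimes I_2$ is an average of two orthogonal matrices.

Let $\mathcal W$ be the ball of radius $8$ in the free group on these $32$ variables, with identity $1$. Reading transposes as inverses turns $p$ into $\sum_{g\in\mathcal W}c_g\,g$.

Take projection variables $E_1,E_2,E_3$ and $A^{ij}_g$ for $1\le i<j\le3$ and $g\in\mathcal W$. Consider the linear combinations
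\begin{gather}
E_i+E_j,\qquad E_i+E_j-A^{ij}_g,\qquad\tfrac15\bigl(3A^{ij}_g+3E_i-E_j\bigr),\label{eq:lin1}\\
\tfrac13\bigl(2A^{12}_g+2A^{23}_h+2A^{13}_{gh}-E_1-E_2-E_3\bigr)\qquad(g,h,gh\in\mathcal W).\label{eq:lin2}
\end{gather}
Add one more projection variable for each combination. The total number $m$ of variables is an absolute constant. In this proof $\eta^2$ is the sum of the squared Frobenius distances between the combinations and their variables, and $A\approx A'$ means $\|A-A'\|_F\le C\eta$. Put
\[
\Gamma^{ij}_g=2A^{ij}_g-E_i-E_j,\qquad q_0=\frac12\sum_gc_g\Tr(\Gamma^{12}_g\Gamma^{12}_1),\qquad d=\Tr E_1,\qquad t=t(\Pi).
\]
Both $q_0$ and $\eta^2$ have the form $q(\Pi)$ for rational symmetric matrices $q$.

\emph{The machine halts.} Take orthogonal $d\times d$ matrices with $\tau(p)\le-1$, and identify each $g\in\mathcal W$ with its value. Let $E_i$ be the coordinate projections of $(\R^d)^3$. Let $A_g^{ij}$ equal $\frac12\left(\begin{smallmatrix}I&g\\g^\top&I\end{smallmatrix}\right)$ on blocks $i,j$ and zero elsewhere. The first two combinations in \eqref{eq:lin1} are then projections. The remaining ones are the projections
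\[
\frac1{10}\begin{pmatrix}9I&3g\\3g^\top&I\end{pmatrix},\qquad\frac13\begin{pmatrix}I&g&gh\\g^\top&I&h\\(gh)^\top&h^\top&I\end{pmatrix}.
\]
So we can achieve $\eta=0$ and $q_0=\sum_gc_g\Tr g\le-d<0$.

\emph{Arbitrary projections.} If $P,P'$ are projections and $P+P'$ is $\approx$ a projection, then $PP'+P'P\approx0$. Multiplying by $P$ on both sides, and then on the left only, gives $PP'\approx0$. The first two combinations in \eqref{eq:lin1} therefore give $E_iE_j\approx0$ and $A^{ij}_g(E_i+E_j)\approx A^{ij}_g$.

Fix $i,j,g$ and write $\Gamma=\Gamma^{ij}_g$, $E_+=E_i+E_j$ and $E_-=E_i-E_j$. Then $\Gamma^2\approx E_+\approx E_-^2$, and up to $\approx$ the matrix $E_+$ acts as the identity on $\Gamma$, $E_-$ and itself. The third combination in \eqref{eq:lin1} equals $\frac12\bigl(E_++\frac15(3\Gamma+4E_-)\bigr)$. Since it is $\approx$ its square, $(3\Gamma+4E_-)^2\approx25E_+$, that is, $\Gamma E_-+E_-\Gamma\approx0$. Hence $E_i\Gamma E_i\approx0$ and $E_j\Gamma E_j\approx0$. The contraction $B=B^{ij}_g=E_i(2A^{ij}_g-I)E_j$ thus satisfies
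\begin{equation}\label{eq:block}
\Gamma\approx B+B^\top,\qquad BB^\top\approx E_i,\qquad B^\top B\approx E_j .
\end{equation}

The combination \eqref{eq:lin2} equals $\frac13(E_1+E_2+E_3+\Gamma^{12}_g+\Gamma^{23}_h+\Gamma^{13}_{gh})$. Compare it with its square, multiplying by $E_1$ on the left and $E_3$ on the right. This gives $\frac19(2B^{13}_{gh}+B^{12}_gB^{23}_h)\approx\frac13B^{13}_{gh}$, so
\[
B^{12}_gB^{23}_h\approx B^{13}_{gh}.
\]
Let $Y_g=B^{12}_g(B^{12}_1)^\top$, a contraction on the range of $E_1$. Since $B^{13}_h\approx B^{12}_1B^{23}_h$, we get $Y_gB^{13}_h\approx B^{13}_{gh}$. Hence $Y_gY_hB^{13}_1\approx Y_{gh}B^{13}_1$, and multiplying by $(B^{13}_1)^\top$ gives $Y_gY_h\approx Y_{gh}$ whenever $g,h,gh\in\mathcal W$. By \eqref{eq:block}, $Y_g^\top Y_g\approx E_1\approx Y_1$, so $Y_{g^{-1}}\approx Y_g^\top$. Evaluating $p$ on the range of $E_1$ at the matrices $Y_g$ of the generators, we conclude that
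\[
p(Y)\approx\sum_gc_gY_g .
\]

All matrices compared here have range in the span of the ranges of the $m$ projections, which has dimension at most $t$. So $A\approx A'$ implies $|\Tr A-\Tr A'|\le C\eta\sqrt t$. By \eqref{eq:block}, $\frac12\Tr(\Gamma^{12}_g\Gamma^{12}_1)$ is within $C\eta\sqrt t$ of $\Tr Y_g$. Also by \eqref{eq:block}, $\|E_j\|_F\le\sqrt d+C\eta$, and then every one of the $m$ projections has Frobenius norm at most $C(\sqrt d+\eta)$. We can therefore compute one $C$ with
\[
|q_0-\Tr p(Y)|\le C\eta\sqrt t,\qquad t\le C(d+\eta^2).
\]

Define $q=2C\bigl(q_0+(1+C^3)\eta^2\bigr)$. If the machine does not halt, then $\Tr p(Y)\ge d$, so
\[
q_0\ge\frac tC-\eta^2-C\eta\sqrt t\ge\frac t{2C}-(1+C^3)\eta^2,
\]
and $q(\Pi)\ge t$. If it halts, the tuple constructed above has $q(\Pi)\le-2Cd\le-t<0$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:undec}}\label{app:undec}
After a dilation, $\cG_0$ consists of the centered Gaussians with $I\preceq\Sigma\preceq\kappa I$.

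\subsection{Lemma~\ref{lem:rigid} and Its Proof}
\begin{lemma}\label{lem:rigid}
We have $1<\rho<\kappa$. For $\N_i=\N(0,\Sigma_i)$ with $I\preceq\Sigma_0,\Sigma_1\preceq\kappa I$, the slack
\[
\pi=\rho\KL(\N_0\|\N_1)-\KL(\N_1\|\N_0)
\]
is nonnegative, and there is a projection $\Pi$ such that
\[
\Bigl\|\frac{\Sigma_1-\Sigma_0}{\kappa-1}-\Pi\Bigr\|_F\le C_\kappa\sqrt\pi,\qquad\Bigl\|\frac{\Sigma_0^{-1}-\Sigma_1^{-1}}{1-1/\kappa}-\Pi\Bigr\|_F\le C_\kappa\sqrt\pi .
\]
The integer $C_\kappa$ depends only on $\kappa$.
\end{lemma}
\begin{IEEEproof}
Here constants depend only on $\kappa$, and $\approx$ means Frobenius distance at most $C\sqrt\pi$. The eigenvalues $\lambda$ of $H=\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}$ lie in $[1/\kappa,\kappa]$. By \eqref{eq:gauss}, $2\pi=\sum_\lambda\psi(\lambda)$, where
\[
\psi(\lambda)=\rho\varphi(1/\lambda)-\varphi(\lambda),\qquad\psi'(\lambda)=\frac{(\lambda-1)(\rho-\lambda)}{\lambda^2}.
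\]
Since $\psi(1)=\psi(\kappa)=0$, Rolle's theorem gives $1<\rho<\kappa$. The sign of $\psi'$ shows that $\psi>0$ at all other points of $[1/\kappa,\kappa]$. Also $\psi''(1)>0$ and $\psi'(\kappa)<0$. Hence $\pi\ge0$, and
\[
(\lambda-1)^2\le C\psi(\lambda)\ \text{ on }[1/\kappa,\rho],\qquad\kappa-\lambda\le C\psi(\lambda)\ \text{ on }[\rho,\kappa].
\]
Let $\Pi$ be the spectral projection of $H$ for $(\rho,\kappa]$. These bounds give
\[
H-I\approx(\kappa-1)\Pi,\qquad I-H^{-1}\approx(1-1/\kappa)\Pi,\qquad\Tr\bigl(\Pi(\kappa I-H)\Pi\bigr)\le C\pi .
\]
From $\Sigma_1\preceq\kappa I$ we get $H\preceq\kappa\Sigma_0^{-1}$. For $1\le x\le\kappa$ we have $(x^{\pm1/2}-1)^2\le\kappa(1-1/x)$. Therefore
\[
(\Sigma_0^{\pm1/2}-I)^2\preceq\kappa(I-\Sigma_0^{-1})\preceq\kappa I-H,
\]
and so $\Sigma_0^{\pm1/2}\Pi\approx\Pi$. The lemma follows from the identities $\Sigma_1-\Sigma_0=\Sigma_0^{1/2}(H-I)\Sigma_0^{1/2}$ and $\Sigma_0^{-1}-\Sigma_1^{-1}=\Sigma_0^{-1/2}(I-H^{-1})\Sigma_0^{-1/2}$.
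\end{IEEEproof}

\subsection{Proof of the Theorem}
\begin{IEEEproof}
Take $m$ and $q$ from Lemma~\ref{lem:proj}, and let $k_0=m+1$. For $\N_0,\dots,\N_m\in\cG_0$ put
\[
A_v=\frac{\Sigma_v-\Sigma_0}{\kappa-1},\qquad B_v=\frac{\Sigma_0^{-1}-\Sigma_v^{-1}}{1-1/\kappa},\qquad J_{vw}=\KL(\N_v\|\N_w)+\KL(\N_w\|\N_v).
\]
By \eqref{eq:gauss}, $J_{vw}=\frac{(\kappa-1)^2}{2\kappa}\Tr\bigl((A_v-A_w)(B_v-B_w)\bigr)$. Since $q$ is symmetric and $A_0=B_0=0$,
\[
\Phi_0:=\frac{\kappa}{(\kappa-1)^2}\sum_{v,w=1}^mq_{vw}(J_{0v}+J_{0w}-J_{vw})=\sum_{v,w=1}^mq_{vw}\Tr(A_vB_w).
\]
Let $b=1+\sum|q_{vw}|$, which bounds the operator norm of $q$, and let $L=C_\kappa^2(b^2+b)$. Compute a rational $\rho'$ with $\rho\le\rho'<\rho+1/(L\varphi(1/\kappa))$. Define
\[
\Phi=\Phi_0+L\sum_{v=1}^m\bigl(\rho'\KL(\N_0\|\N_v)-\KL(\N_v\|\N_0)\bigr).
\]
After clearing denominators, $\Phi\ge0$ is an inequality \eqref{eq:L} with integer coefficients, computable from the machine.

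Apply Lemma~\ref{lem:rigid} to each pair $(\N_0,\N_v)$. This yields projections $\Pi_v$. Let $\pi$ be the sum of the slacks and $t=t(\Pi)=\sum_v\|\Pi_v\|_F^2$. By the Cauchy--Schwarz inequality,
\[
|\Phi_0-q(\Pi)|\le b\bigl(2C_\kappa\sqrt{t\pi}+C_\kappa^2\pi\bigr)\le t+L\pi .
\]
Since $\rho'\ge\rho$, it follows that
\begin{equation}\label{eq:sound}
\Phi\ge q(\Pi)-t(\Pi).
\end{equation}
So if the machine does not halt, $\Phi\ge0$ holds in every dimension.

If it halts, take $\Pi$ with $q(\Pi)\le-t<0$, and put $\Sigma_0=I$ and $\Sigma_v=I+(\kappa-1)\Pi_v$. Then $A_v=B_v=\Pi_v$, all slacks vanish, and $\KL(\N_0\|\N_v)=\frac12\varphi(1/\kappa)\Tr\Pi_v$. Hence
\[
\Phi=q(\Pi)+\tfrac12L(\rho'-\rho)\varphi(1/\kappa)\,t<-t/2<0 .
\]
Thus the inequality is valid exactly when the machine does not halt. In the other direction, an invalid inequality has a counterexample with rational covariance matrices, by continuity. A search with increasing numerical precision finds it, so invalidity reduces to halting. This proves 1).

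Suppose that a computable dimension bound $n_0$ existed. If the machine halts, \eqref{eq:sound} then gives projections of size at most $n_0$ with $q(\Pi)<t(\Pi)$. If it does not halt, there are none of any size. The existence of such projections of size at most $n_0$ is decidable~\cite{tarski}, so we could decide halting. This proves 2).
\end{IEEEproof}

\section{Proofs of Corollaries~\ref{cor:sharp} and~\ref{cor:sep}}\label{app:cor}
\begin{IEEEproof}[Proof of Corollary~\ref{cor:sharp}]
Apply Lemma~\ref{lem:core} with $K=[\alpha,\beta]^m$ and write $u_j=u_{P_j}$. Each $F_j$ is $\alpha$-strongly convex and $\beta$-smooth, with minimum $0$ at $u_j$. A gradient step of size $1/\beta$ shows that $\|\nabla F_j\|^2\le2\beta F_j$, so $\sqrt{F_j}$ is $\sqrt{\beta/2}$-Lipschitz. Also $\frac\alpha2\|u_M-u_i\|^2\le\KL(M\|P_i)$. Hence, for admissible $M$ and $i,j\ge1$,
\begin{equation}\label{eq:lip}
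\Bigl|\sqrt{\KL(M\|P_j)}-\sqrt{\KL(P_i\|P_j)}\Bigr|\le\sqrt{\kappa\KL(M\|P_i)} .
\end{equation}
Taking $(M,i,j)=(P_2,1,2)$ gives \eqref{eq:sym}. For \eqref{eq:hell}, let $M\in\cL$ have density proportional to $\sqrt{p_1p_2}$. By \eqref{eq:lip} and the Cauchy--Schwarz inequality,
\[
\KL(P_1\|P_2)\le(1+\kappa)\bigl(\KL(M\|P_1)+\KL(M\|P_2)\bigr)=-2(1+\kappa)\log\textstyle\int\sqrt{p_1p_2}\,dx .
\]
If $P_0$ is admissible, summing \eqref{eq:lip} with $M=P_{i-1}$ and $j=m$ over $1\le i<m$ gives \eqref{eq:poly}. For general $P_0$ we may assume $\KL(P_0\|P_1)<\infty$. Then $P_0$ conditioned on a large ball is admissible, and its divergences from $P_1$ and $P_m$ converge to those of $P_0$ as the ball grows.

For sharpness of \eqref{eq:sym} and \eqref{eq:hell}, take $P_1=\N(0,1/\alpha)$ and $P_2=\N(\mu,1/\beta)$. Both sides are asymptotic to $\beta\mu^2/2$ as $\mu\to\infty$. For \eqref{eq:poly}, take $P_i=\N(i\mu,1/\alpha)$ for $i<m$ and $P_m=\N(m\mu,1/\beta)$. Both sides are asymptotic to $m\mu\sqrt{\beta/2}$.
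\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:sep}]
By Theorem~\ref{thm:main} we may work at zero temperature with $K=[\alpha,\beta]^3$. Put $w=x_1-2x_2+x_3$. The parallelogram law gives
\[
\tfrac\beta2|w|^2=\beta|x_1-x_2|^2+\beta|x_3-x_2|^2-\tfrac\beta2|x_1-x_3|^2\le2\kappa(D_{12}+D_{32})-D_{13}.
\]
If $F_1$ is quadratic, then $z\mapsto\sqrt{F_1(x_1+z)}$ is a norm bounded by $\sqrt{\beta/2}\,|z|$. Since $x_3-x_1=2(x_2-x_1)+w$, we get $\sqrt{D_{31}}\le2\sqrt{D_{21}}+\sqrt{\beta/2}\,|w|$. This implies \eqref{eq:sep} on $\cZ_2(K)$.

Now take the points $x_1=0$, $x_2=1$, $x_3=2$ on a line, and
\[
F_1(x)=\tfrac\alpha2x^2+\tfrac{\beta-\alpha}{2}(x-1)_+^2,\qquad F_2(x)=\tfrac\alpha2(x-1)^2,\qquad F_3(x)=\tfrac\beta2(x-2)^2 .
\]
Adding $\alpha y^2/2$ in a second coordinate shows that the resulting matrix lies in $\cZ(K)$. The last bracket in \eqref{eq:sep} vanishes, so the inequality reads $2\alpha+(\beta-\alpha)/2\le2\alpha(1+s)$. This is false for $s<(\kappa-1)/4$.
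\end{IEEEproof}

\end{document}
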